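\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newcommand*{\Prob}[1]{\mathbb{P}(#1)}
\newcommand*{\intd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the Queue Length Formula for the Finite Queue with Poisson Input and Semi-Markov Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rusek and Papir found the Laplace transform of the queue length distribution in the $M/SM/1/b$ system whose server has a nonsingular transition matrix. Their proof imports the general solution of a matrix difference equation and assumes that a boundary matrix is invertible. We obtain the same formula from a single identity between finite matrices, with no imported lemma. The same calculation inverts the boundary matrix at every point of the open right half-plane where it is defined, so that assumption can be dropped.
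\end{abstract}

\section{Introduction}
When the lengths of successive packets are correlated, so are their transmission times. A queue with semi-Markov service is a natural model of this effect. Its study goes back at least to Neuts~\cite{neuts}, and a finite buffer with batch Markovian arrivals was treated in~\cite{dudin}.

For the $M/SM/1/b$ system with a nonsingular transition matrix, Rusek and Papir~\cite[Theorem~1]{rusek} gave a closed formula for the transform of the transient queue length distribution. They followed Chydzinski's matrix version~\cite{chyd06,chyd07} of Korolyuk's potential method~\cite{korolyuk}. Their proof, the only one known to us, sets up integral equations in time, transforms them and reverses the order of the levels. It then takes the general solution of the resulting system from a lemma in~\cite{chyd07} and fits its free constant. The last step inverts a boundary matrix $\bm M_b$, which is assumed to be nonsingular.

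Two observations shorten this argument. First, no general solution is needed. The formula is the identity $\bm\phi=\mathcal L^{-1}(\mathcal L\bm\phi)$ for one finite block triangular matrix $\mathcal L$, and the recursion in the statement of the theorem is just the equation for $\mathcal L^{-1}$. Second, the same calculation, applied to the event that the system is empty with the server in a given state, produces a column of $\bm M_b^{-1}$. Nonsingularity therefore follows without any estimate or uniqueness argument.

Some ingredients are not new. From~\cite{chyd06,rusek} we keep the conditioning on the first departure or arrival, and the use of the equations for the full and the empty system. It is classical that the potential is the coefficient sequence of a reciprocal power series. A matrix form of this fact is derived in~\cite[Theorem~2]{palmowski} from first passage matrices and analytic continuation. Writing block triangular Toeplitz matrices as polynomials in a shift is standard (see e.g.~\cite{bini}), and so is reading an inverse as a matrix of occupation times (see e.g.~\cite{palmowski}). No result from these works is assumed below.

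Section~\ref{sec:model} fixes the model, Section~\ref{sec:result} contains the theorem and its proof, and Section~\ref{sec:cons} concludes.

\section{Queue model}\label{sec:model}
The model is that of~\cite{rusek}. Customers arrive according to a Poisson process $N(t)$ of rate $\lambda>0$ and are served one at a time. The system holds at most $b\geq1$ customers, counting the one in service. An arrival that finds it full is lost.

The server has states $1,\ldots,m$. A service begun in state $i$ ends within time $t$ and leaves the server in state $j$ with probability $T_{i,j}F_i(t)$, independently of the past and of the arrivals. Here $\bm T=[T_{i,j}]$ is a stochastic matrix and each $F_i$ is a distribution function on $[0,\infty)$. The state changes only at departures. We write
\[
f_i(s)=\int_0^\infty e^{-st}\intd F_i(t),\qquad
\bm f(s)=\Bigl(\frac{1-f_1(s)}{s},\ldots,\frac{1-f_m(s)}{s}\Bigr)^T .
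\]
Let $X(t)$ be the number of customers in the system and $J(t)$ the server state at time $t$. By $\mathbb E_{n,i}$ we denote expectation for the system started with $n$ customers and server state $i$. If $n\geq1$, a service begins at time $0$.

\section{Main Result}\label{sec:result}
Fix $l\in\{0,\ldots,b\}$ and $s$ with $\operatorname{Re}s>0$. These two arguments are mostly omitted. The Laplace transform of the probability that $X(t)=l$ is
\begin{equation}\label{eq:def}
\phi_{n,i}=\mathbb E_{n,i}\int_0^\infty e^{-st}\,1_{\{X(t)=l\}}\intd t,
\qquad
\bm\phi_n=(\phi_{n,1},\ldots,\phi_{n,m})^T .
\end{equation}
The statement uses the following notation from~\cite{rusek}:
\begin{gather*}
a_{i,k}=\int_0^\infty e^{-st}\,\Prob{N(t)=k}\intd F_i(t),\qquad
\bm A_k=[T_{i,j}a_{i,k}]_{i,j},\qquad
\bar{\bm A}_k=\sum_{p\geq k}\bm A_p,\\
d_{i,k}=\int_0^\infty e^{-st}\,\Prob{N(t)=k}\,(1-F_i(t))\intd t,\qquad
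\bm d_k=(d_{1,k},\ldots,d_{m,k})^T,\\
\bm r_n=
\begin{cases}
\bm 0, & l<n,\\
\bm d_{l-n}, & n\leq l<b,\\
\bm f-\sum_{k=0}^{b-n-1}\bm d_k, & l=b.
\end{cases}
\end{gather*}
We have $\bm A_0=\operatorname{diag}(a_{i,0})\,\bm T$ and $\bar{\bm A}_0=\operatorname{diag}(f_i)\,\bm T$. Both matrices are therefore invertible exactly when $\bm T$ is nonsingular and
\begin{equation}\label{eq:nonzero}
a_{i,0}(s)\,f_i(s)\neq0,\qquad i=1,\ldots,m.
\end{equation}
Condition \eqref{eq:nonzero} is also imposed in~\cite{rusek}, and it holds for every real $s>0$. When the two inverses exist, put
\begin{gather}
\bm R_0=\bm 0,\quad \bm R_1=\bm A_0^{-1},\quad
\bm R_{k+1}=\bm A_0^{-1}\Bigl(\bm R_k-\sum_{p=0}^{k}\bm A_{p+1}\bm R_{k-p}\Bigr),\quad k\geq1,\label{eq:R}\\
\bm B_k=\bm A_{k+1}-\bar{\bm A}_{k+1}\bar{\bm A}_0^{-1},\qquad
\bm g_k=\bar{\bm A}_{k+1}\bar{\bm A}_0^{-1}\bm r_b-\bm r_{b-k}.\nonumber
\end{gather}
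Finally, $\bm 1$ is the column of ones and $\bm e_j$ is the $j$th unit vector.

\begin{thm}\label{th:1}
Let $\bm T$ be nonsingular, and let $s$ with $\operatorname{Re}s>0$ satisfy \eqref{eq:nonzero}. Set
\begin{align*}
\bm U_n&=\bm R_{b-n+1}\bm A_0+\sum_{k=0}^{b-n}\bm R_{b-n-k}\bm B_k, &
\bm v_n&=\sum_{k=0}^{b-n}\bm R_{b-n-k}\bm g_k,\\
\bm M_b&=\bm U_0-\frac{\lambda}{s+\lambda}\bm U_1, &
\bm l_b&=\frac{\lambda}{s+\lambda}\bm v_1-\bm v_0+\frac{\delta_{0,l}}{s+\lambda}\bm 1 .
\end{align*}
Then $\bm M_b$ is nonsingular and
\begin{equation}\label{eq:main}
\bm\phi_n=\bm U_n\bm M_b^{-1}\bm l_b+\bm v_n,\qquad 0\leq n\leq b.
\end{equation}
\end{thm}

\begin{proof}
Cut the integral in \eqref{eq:def} at the first departure if $n\geq1$, and at the first arrival if $n=0$. The system starts afresh at that moment, so
\begin{align}
\bm\phi_n&=\bm r_n+\sum_{p\geq0}\bm A_p\bm\phi_{\min(n+p,b)-1},\qquad 1\leq n\leq b,\label{eq:busy}\\
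\bm\phi_0&=\frac{\delta_{0,l}}{s+\lambda}\bm 1+\frac{\lambda}{s+\lambda}\bm\phi_1.\label{eq:idle}
\end{align}
In \eqref{eq:busy}, the term $\bm r_n$ is the contribution of the first service, during which $X(t)=\min(n+N(t),b)$, and $p$ counts the arrivals during that service.

Let $E(\bm x_0,\ldots,\bm x_b)=(\bm x_1,\ldots,\bm x_b,\bm 0)$ be the shift on $(\mathbb C^m)^{b+1}$. It commutes with $m\times m$ matrices acting on each component, and $E^{b+1}=0$. Put $\mathcal L=\sum_{p=0}^b\bm A_pE^p-E$. The recursion \eqref{eq:R} says that
\begin{equation}\label{eq:inverse}
\mathcal L\sum_{k=0}^b\bm R_{k+1}E^k
=\sum_{k=0}^b\Bigl(\sum_{p=0}^k\bm A_p\bm R_{k+1-p}-\bm R_k\Bigr)E^k=I .
\end{equation}
As $\mathcal L$ is a finite square matrix, $\mathcal L^{-1}=\sum_{k=0}^b\bm R_{k+1}E^k$.

Now compute $\bm y=\mathcal L(\bm\phi_0,\ldots,\bm\phi_b)$. Its last component is $\bm y_b=\bm A_0\bm\phi_b$, and for $0\leq k<b$
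\begin{align*}
\bm y_{b-1-k}&=\sum_{p=0}^{k+1}\bm A_p\bm\phi_{b-1-k+p}-\bm\phi_{b-k}\\
&=\bm A_{k+1}\bm\phi_b-\bar{\bm A}_{k+1}\bm\phi_{b-1}-\bm r_{b-k}
=\bm B_k\bm\phi_b+\bm g_k .
\end{align*}
The second equality is \eqref{eq:busy} at $n=b-k$. The third uses \eqref{eq:busy} at $n=b$, which reads $\bm\phi_{b-1}=\bar{\bm A}_0^{-1}(\bm\phi_b-\bm r_b)$. Applying $\mathcal L^{-1}$ and recalling that $\bm R_0=\bm 0$, we get
\[
\bm\phi_n=\bm R_{b-n+1}\bm y_b+\sum_{k=0}^{b-n-1}\bm R_{b-n-k}\bm y_{b-1-k}
=\bm U_n\bm\phi_b+\bm v_n,\qquad 0\leq n\leq b.
\]
With this, \eqref{eq:idle} becomes
\begin{equation}\label{eq:boundary}
\bm M_b\bm\phi_b=\bm l_b .
\end{equation}

The passage from \eqref{eq:busy} and \eqref{eq:idle} to \eqref{eq:boundary} is valid for any vectors in place of $\bm r_n$ and $\delta_{0,l}\bm 1$, and $\bm M_b$ does not depend on them. Replace the event in \eqref{eq:def} by $\{X(t)=0,\ J(t)=j\}$ and call the resulting vectors $\bm\psi_n^{j}$. This event cannot occur during a service, and $J$ is constant while the server is idle. Hence the $\bm\psi_n^{j}$ satisfy \eqref{eq:busy} and \eqref{eq:idle} with $\bm 0$ in place of every $\bm r_n$ and $\bm e_j$ in place of $\delta_{0,l}\bm 1$. All $\bm g_k$ and $\bm v_n$ then vanish, and \eqref{eq:boundary} reads
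\begin{equation}\label{eq:onto}
\bm M_b\bm\psi_b^{j}=\frac{\bm e_j}{s+\lambda},\qquad j=1,\ldots,m.
\end{equation}
Thus $\bm M_b$ is onto, hence nonsingular. So $\bm\phi_b=\bm M_b^{-1}\bm l_b$, which gives \eqref{eq:main}.
\end{proof}

With $\bm U_n$ and $\bm v_n$ written out, \eqref{eq:main} is the formula of~\cite[Theorem~1]{rusek}, with the same matrix $\bm M_b$. The vector $\bm l_b$ appears there without a definition. The value given above is the only possible one, because for $n=b$ the formula reduces to $\bm\phi_b=\bm M_b^{-1}\bm l_b$. We have also corrected a misprinted index in the definition of $\bar{\bm A}_k$.

Equation \eqref{eq:onto} gives the inverse a meaning. Up to a scalar factor, it is the transform of the probability of passing from a full system to an empty one:
\[
\bigl[\bm M_b^{-1}\bigr]_{i,j}
=(s+\lambda)\,\mathbb E_{b,i}\int_0^\infty e^{-st}\,1_{\{X(t)=0,\ J(t)=j\}}\intd t .
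\]

For nonsingular $\bm T$, formula \eqref{eq:main} holds at every real $s>0$ with no further condition. Whenever $\Prob{X(t)=l}$ converges as $t\to\infty$, its limit can therefore be computed from \eqref{eq:main} as $\lim_{s\to0+}s\,\phi_{n,i}(s,l)$, as in~\cite{rusek}.

\section{Conclusions and Future Work}\label{sec:cons}
For nonsingular $\bm T$, the queue length formula for the $M/SM/1/b$ system follows from a first-step decomposition and the single product \eqref{eq:inverse}. The integral equations in time, the general solution lemma and its free constant are not needed. The invertibility of $\bm M_b$, previously an assumption, comes out of the same calculation.

The algebra does not use the Poisson form of the blocks $\bm A_k$. It relies only on the shape of \eqref{eq:busy} and \eqref{eq:idle} and on the invertibility of $\bm A_0$ and $\bar{\bm A}_0$. A natural next step is to try the same argument on the boundary matrices of queues with Markovian arrivals.

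\begin{thebibliography}{9}

\bibitem{bini}
D.~A. Bini, G.~Latouche, and B.~Meini.
\newblock {\em Numerical Methods for Structured Markov Chains}.
\newblock Oxford University Press, 2005.

\bibitem{chyd06}
A.~Chydzinski.
\newblock Queue size in a BMAP queue with finite buffer.
\newblock In {\em Next Generation Teletraffic and Wired/Wireless Advanced Networking}, volume 4003 of {\em Lecture Notes in Computer Science}, pages 200--210. Springer, 2006.

\bibitem{chyd07}
A.~Chydzinski.
\newblock Time to reach buffer capacity in a BMAP queue.
\newblock {\em Stochastic Models}, 23:195--209, 2007.

\bibitem{dudin}
A.~N. Dudin, V.~I. Klimenok, and G.~V. Tsarenkov.
\newblock A single-server queueing system with batch Markov arrivals, semi-Markov service, and finite buffer: Its characteristics.
\newblock {\em Automation and Remote Control}, 63:1285--1297, 2002.

\bibitem{korolyuk}
V.~S. Korolyuk.
\newblock Boundary problems for a compound Poisson process.
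\newblock {\em Theory of Probability and its Applications}, 19(1):1--13, 1974.

\bibitem{neuts}
M.~F. Neuts.
\newblock The single server queue with Poisson input and semi-Markov service times.
\newblock {\em Journal of Applied Probability}, 3:202--230, 1966.

\bibitem{palmowski}
Z.~Palmowski, L.~Ramsden, and A.~D. Papaioannou.
\newblock Exit times for a discrete Markov additive process.
\newblock arXiv:2008.06697.

\bibitem{rusek}
K.~Rusek and Z.~Papir.
\newblock New look at finite single server queue with Poisson input and semi-Markov service times.
\newblock arXiv:1806.05462, 2018.

\end{thebibliography}

\end{document}
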